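# RANK ONE ALGORITHMS FOR UNCONSTRAINED MINIMIZATION: DAMPED STEPS CAN CONVERGE TO NON STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** The symmetric rank one (SR1) method with damped steps can converge to a non stationary point of a smooth strongly convex function, although every update is defined and all matrices are bounded and positive definite. This occurs for every $C^3$ function of two or more variables whose third derivative is nonzero at a nondegenerate minimizer. If the stepsize is a constant below $1-4^{-1/3}$ and the initial matrix is a small multiple of the inverse Hessian at the minimizer, asymptotically at least half of the nearby starting points lead to failure. For suitable initial data it occurs with any constant stepsize in $(0,1)$, and under the strong Wolfe conditions with any constants. García-Palomares' line search with quadratic forcing function, monotone or with the maximum of recent values as upper bound, produces such steps from the identity matrix when the Hessian at the minimizer is a small multiple of the identity.

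**keywords:** Symmetric Rank One, Non Monotone, Line Search, Counterexample.

## 1. Introduction

We study algorithms $x_{i+1}=x_i+\lambda_id_i$ for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$, and write $g_i=\nabla f(x_i)$. García-Palomares [6] accepts a stepsize $\lambda$ when

$$f(x_i+\lambda d_i)\le\varphi_i-\phi(\lambda\|d_i\|),\tag{1}$$

where $\varphi_i\ge f(x_i)$ is an upper bound that is lowered from time to time and $\phi$ is a forcing function, for instance $\phi(\tau)=0.01\tau^2$ [6, Remark 3]. His convergence results make two assumptions on the directions. Their angle with $-g_i$ must stay away from $90^\circ$ (his **A3**), and they may vanish only if the gradients do (his **A4**). His experiments use the SR1 direction

$$d_i=-B_ig_i,\qquad B_{i+1}=B_i+\frac{r_ir_i^T}{r_i^Ty_i},\qquad r_i=s_i-B_iy_i,\tag{2}$$

with $s_i=x_{i+1}-x_i$, $y_i=g_{i+1}-g_i$, and a sign correction that is idle when $B_i$ is positive definite. The two assumptions are not verified for (2). A natural improvement would be to dispense with them, at least on strongly convex functions. For BFGS directions no such assumptions are needed, either with Wolfe steps [12] or with backtracking [2].

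The well known defects of SR1 are that the denominator may vanish and that $B_i$ may become indefinite [11, Section 6.2]. The classical line search analysis [7] assumes bounded positive definite approximations, and also that the iterates converge to the minimizer. Convergence of the iterates is likewise assumed in [3]. Other results rely on a trust region [1] or on a correction of the matrix [13]. As for counterexamples, those of Dai [4] and Mascarenhas [10] for BFGS are nonconvex functions built around a prescribed orbit; see also [5]. Liu et al. [9] recently showed that DFP need not converge, and that with Wolfe steps it does converge on strongly convex functions of two variables with a locally Lipschitz Hessian. We know of no earlier example in which SR1, free of its two known defects, converges to a non stationary point of a smooth strongly convex function.

This paper shows that no special function is needed. Let $n\ge2$ and let $f\in C^3$ have a nondegenerate minimizer $x^*$ with $\nabla^3f(x^*)\ne0$.

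- With a constant stepsize $\lambda<1-4^{-1/3}\approx0.37$ and $B_0=\theta\nabla^2f(x^*)^{-1}$, $0<\theta\le\lambda/2$, SR1 converges to a non stationary point from asymptotically at least half of the points near $x^*$. Moderately varying stepsizes do not help (Theorem 4).
- Backtracking on (1) with $\phi(\tau)=0.01\tau^2$ generates such stepsizes, for the usual upper bounds, when $B_0=I$ and $\nabla^2f(x^*)$ is a small multiple of $I$ (Theorem 6). The improvement proposed above is therefore impossible.
- For suitable initial data every constant stepsize in $(0,1)$ fails, and so do strong Wolfe steps with arbitrary constants (Theorem 7). Unit steps cannot fail under the same bounds on the matrices (Theorem 8).

The cause is as follows. Damped steps line up. If the curvature grows along their line, each update attributes the growth to another direction and shrinks $B_i$ there. The balance between the two effects is governed by the logistic map $\xi\mapsto(1-\lambda)^{-3}\xi(1-\xi)$.

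Section 2 contains the statements and proofs. Section 3 gives an explicit polynomial and describes the implementations that are not covered.

Norms are Euclidean, superscripts denote components, and $\prec,\preceq$ denote the order of symmetric matrices. For a symmetric trilinear form $T$, $T[u]$ is a matrix, $T[u,u]$ a vector and $T[u,u,u]$ a number. The index $i$ counts accepted steps.

## 2. Damped rank one algorithms

Table 1 describes the algorithm. The stepsizes may be chosen adaptively by any rule.

*Table 1.* **Damped SR1 algorithm**

```
Input: x_0, symmetric B_0
FOR i = 0, 1, 2, ...
    d_i = -B_i g_i                quasi Newton direction
    Choose λ_i > 0                any rule
    x_{i+1} = x_i + λ_i d_i       move
    Compute B_{i+1} by (2)        no skipping, no restart
```

Our main theorem uses the following assumptions.

**H1:** $n\ge2$, $f\in C^3$, $\nabla f(x^*)=0$, $\nabla^2f(x^*)\succ0$ and $\nabla^3f(x^*)\ne0$.

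**H2:** $\theta$ and $\lambda_0$ are positive constants with $\theta\lambda_0<1$, and $\|B_0-\theta\nabla^2f(x^*)^{-1}\|\le\|x_0-x^*\|^2$.

**H3:** Put $\rho_0=1-\theta\lambda_0$ and $\rho_i=1-\lambda_i$ for $i\ge1$. There are constants $a\ge2\theta$ and $\Gamma<4$ such that, for all $i\ge1$,

$$a\le\lambda_i\le\tfrac12,\qquad \Gamma_i:=\frac{1/\rho_{i-1}-\rho_i}{\rho_i^2(1-\rho_i\rho_{i+1})}\le\Gamma .\tag{3}$$

We begin with exact identities, which need none of these assumptions. Let $A_i=\int_0^1\nabla^2f(x_i+\zeta s_i)\,d\zeta$, so that $y_i=A_is_i$. Define

$$v_i=g_i+A_id_i,\qquad p_i=v_i^Td_i,\qquad w_i=v_i^TB_iv_i .$$

Thus $v_i$ is the gradient extrapolated to $x_i+d_i$. For $i\ge1$ define also

$$e_i=B_iv_{i-1},\quad \eta_i=v_{i-1}^Te_i,\quad h_i=v_{i-1}-A_{i-1}e_i,\quad z_i=(A_i-A_{i-1})d_i,\quad c_i=d_i^Tz_i .$$

**LEMMA 1** *The matrix $B_{i+1}$ is defined if and only if $p_i+w_i\neq0$, and then*

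$$B_{i+1}=B_i-\frac{B_iv_iv_i^TB_i}{p_i+w_i},\qquad e_{i+1}=\frac{p_i}{p_i+w_i}B_iv_i,\qquad \eta_{i+1}=\frac{p_iw_i}{p_i+w_i}.\tag{4}$$

*If $B_i\succ0$ and $p_i>0$, then $0\prec B_{i+1}\preceq B_i$. For $i\ge1$, with $A=A_{i-1}$,*

$$d_i=(1-\lambda_{i-1})d_{i-1}-e_i,\qquad h_i=g_i+Ad_i,\qquad v_i=h_i+z_i,\qquad h_i^Td_{i-1}=0,\tag{5}$$

$$p_i-c_i=h_i^Td_i=e_i^TAe_i-\eta_i,\tag{6}$$

$$p_i+w_i=c_i+e_i^T(AB_iA-A)e_i+2z_i^T(I-B_iA)e_i+z_i^TB_iz_i.\tag{7}$$

**Proof:** We have $r_i=-\lambda_iB_iv_i$ and $y_i=\lambda_i(v_i-g_i)$. Hence $r_i^Ty_i=-\lambda_i^2(p_i+w_i)$, which gives (4). If $B_i\succ0$ and $p_i>0$, the Sherman–Morrison formula gives $B_{i+1}^{-1}=B_i^{-1}+v_iv_i^T/p_i$.

Next, $g_i=v_{i-1}-(1-\lambda_{i-1})Ad_{i-1}$, and the secant equation reads $B_iAd_{i-1}=d_{i-1}$. These two facts give (5). It follows that $h_i^Td_i=-h_i^Te_i$, which gives (6). Finally,

$$B_ih_i=(I-B_iA)e_i,\qquad h_i^TB_ih_i=\eta_i-2e_i^TAe_i+e_i^TAB_iAe_i.$$

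Expanding $w_i=(h_i+z_i)^TB_i(h_i+z_i)$ and adding (6) yields (7). ■

The algorithm is invariant under the change of variables $x=Mx'$, $B=MB'M^T$. In the next two lemmas we therefore work near a point $\hat x$ with $\nabla^2f(\hat x)=I$. Let $f\in C^3$ and $T=\nabla^3f(\hat x)$, and let $u$ be a unit vector with

$$t:=T[u,u],\qquad \kappa:=u^Tt>0.$$

Fix $\rho_0\in(0,1)$ and $0<a\le b<1$. We consider runs that depend on a parameter $\delta\downarrow0$, have $\lambda_i=1-\rho_i\in[a,b]$ for $i\ge1$, and satisfy

$$x_0=\hat x+O(\delta),\quad s_0=(1-\rho_0)\delta u+o(\delta),\quad d_1=\rho_0\delta u+o(\delta),\quad 0\prec B_1\preceq(1+o(1))I.\tag{8}$$

Put $\tau_0=\delta$ and $\tau_i=\|d_i\|$ for $i\ge1$. Unless stated otherwise, $O(\cdot)$, $o(\cdot)$ and "small $\delta$" are **uniform in $i$ and in the stepsizes**. Call an index $i\ge1$ *regular* if $p_i>0$ and $p_i+w_i\le2c_i$.

**LEMMA 2** *Let $\delta$ be small and $i\ge2$, and let the indices $1,\dots,i-1$ be regular. Then*

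$$0\prec B_i\preceq B_1,\qquad \eta_i=O(\tau_i^3),\qquad e_i=O(\tau_i^{3/2}),\tag{9}$$

$$x_i=\hat x+O(\delta),\qquad \tau_i=(\rho_{i-1}+o(1))\tau_{i-1},\qquad d_i=\tau_i(u+o(1)).\tag{10}$$

*Uniformly for $0\le\lambda\le1$,*

$$\begin{aligned}\nabla f(x_i+\lambda d_i)^Td_i&=-(1-\lambda+o(1))\tau_i^2,\\ f(x_i)-f(x_i+\lambda d_i)&=(1+o(1))(\lambda-\lambda^2/2)\tau_i^2.\end{aligned}\tag{11}$$

*Moreover, for any $\lambda_i\in[a,b]$,*

$$z_i=\tfrac12(1/\rho_{i-1}-\rho_i)\,\tau_i^2\,(t+o(1)),\qquad c_i=\tfrac12(1/\rho_{i-1}-\rho_i)\,\tau_i^3\,(\kappa+o(1)),\tag{12}$$

$$p_i+w_i\le(1+o(1))c_i.\tag{13}$$

*Formulas (10) and (12) also hold for $i=1$.*

**Proof:** The matrix inequalities follow from Lemma 1. We prove by induction that

$$\tfrac12(1-b)\tau_{j-1}\le\tau_j\le(1-\tfrac a2)\tau_{j-1},\qquad 2\le j\le i.$$

Suppose this is known up to some $j$ with $1\le j<i$. Then $x_0,\dots,x_{j+1}$ lie within $O(\delta)$ of $\hat x$, and $\|s_{j-1}\|+\|s_j\|=O(\tau_j)$. The Hessian is Lipschitz near $\hat x$, so $c_j=O(\tau_j^3)$ with a constant independent of $j$. By (4) and regularity,

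$$0\le\eta_{j+1}\le\tfrac14(p_j+w_j)\le\tfrac12c_j,\qquad \|e_{j+1}\|^2\le\|B_{j+1}\|\,\eta_{j+1}=O(\tau_j^3).$$

Thus $d_{j+1}=\rho_jd_j+O(\tau_j^{3/2})$, which closes the induction for small $\delta$. The unit vector $d_j/\tau_j$ changes by $O(\tau_j^{1/2})$ in one step, and these changes add up to $O(\delta^{1/2})$. This proves (9) and (10).

By (5), (6) and (9), $g_i^Td_i=-d_i^TA_{i-1}d_i+O(\tau_i^3)$. All Hessians involved equal $I+O(\delta)$, so (11) follows.

Continuity of the third derivative gives

$$A_i-A_{i-1}=\int_0^1\big[\nabla^2f(x_i+\zeta s_i)-\nabla^2f(x_i-\zeta s_{i-1})\big]d\zeta=\tfrac12T[s_{i-1}+s_i]+o(\tau_i).$$

By (8) and (10), $s_{i-1}+s_i=(1/\rho_{i-1}-\rho_i)\tau_i(u+o(1))$. This proves (12), also for $i=1$. Since $1/\rho_{i-1}-\rho_i\ge a$, the number $c_i$ is of exact order $\tau_i^3$.

In (7) we have $AB_iA-A\preceq o(1)I$ and $\|e_i\|^2=O(\tau_i^3)$, and the last two terms are $O(\tau_i^{7/2})$. This proves (13). ■

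The next lemma shows that regularity persists.

**LEMMA 3** *Suppose that $p_1=(1+o(1))c_1$, that $w_1=o(c_1)$, and that $\Gamma_j\le\Gamma<4$ for $1\le j<i$. For small $\delta$ the indices $1,\dots,i$ are regular, and $p_i\ge(1-\Gamma/4-o(1))c_i$.*

**Proof:** The case $i=1$ is clear. Let $i\geq2$ and let $1,\dots,i-1$ be regular. By (10) and (12), $c_{i-1}/c_i=\Gamma_{i-1}+o(1)$. Using (13) at $i-1$, or the hypothesis if $i=2$,

$$\eta_i\le\tfrac14(p_{i-1}+w_{i-1})\le(\Gamma/4+o(1))c_i.$$

Now (6) gives $p_i\ge c_i-\eta_i\ge(1-\Gamma/4-o(1))c_i>0$, and (13) gives $p_i+w_i\le2c_i$. ■

Along such a run the matrices can only decrease, so a direction in which $B_1$ is too small is never corrected. We now show that this stops the run short of the minimizer.

**THEOREM 4 (FAILURE FROM HALF OF THE STARTING POINTS)** *Assume **H1**, and fix the constants in **H2–H3**. There is an open subset $U$ of the unit sphere, with half of its measure, that has the following property. For each compact $U'\subset U$ there are $\delta_0,\nu_0>0$ such that every run satisfying **H2–H3** with $x_0=x^*-\delta u$, $u\in U'$, $0<\delta\le\delta_0$, behaves as follows.*

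1. *All updates are defined, $B_0\succ0$, and $0\prec B_{i+1}\preceq B_i$ for $i\ge1$.*
2. *The values $f(x_i)$ decrease strictly.*
3. *The iterates converge to a point $\bar x$ with $\|\nabla f(\bar x)\|\ge\nu_0\,\delta^{9/4}$.*

*In particular, the starting points that lead to a non stationary limit fill a fraction at least $\frac12-o(1)$ of a ball about $x^*$ whose radius tends to zero.*

**Proof:** Change variables so that $x^*=\hat x=0$ and $\nabla^2f(0)=I$. Then $B_0=\theta I+O(\delta^2)$. For a unit vector $u$ put $P=I-uu^T$, and define

$$U=\{u:\ T[u,u,u]>0,\ \ PT[u,u]\ne0\}.$$

The cubic form is nonzero and odd, so it is not constant on the connected sphere. Hence neither the form nor its tangential gradient $3PT[u,u]$ vanishes identically. Both are polynomial in $u$, so they vanish only on null sets. Thus $U$ and $-U$ are disjoint and together have full measure. This property survives the change of variables, which alters $\delta$ only by bounded factors. All estimates below are uniform for $u\in U'$.

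*The first step.* From $g_0=-\delta u+O(\delta^2)$ we obtain

$$d_0=\theta\delta u+O(\delta^2),\qquad v_0=-(1-\theta)\delta u+O(\delta^2),\qquad A_0=I-\tfrac12(1+\rho_0)\delta T[u]+o(\delta),$$

$$p_0=-\theta(1-\theta)\delta^2+O(\delta^3),\qquad p_0+w_0=-\theta^2(1-\theta)\delta^2+O(\delta^3).$$

By (4),

$$B_1=uu^T+\theta P+O(\delta),\qquad e_1=(1+\epsilon)v_0+O(\delta^3),$$

with a scalar $\epsilon=O(\delta)$. Also $g_1=-\rho_0\delta u+O(\delta^2)$, so $d_1=\rho_0\delta u+O(\delta^2)$. Hence (8) holds, $f(x_1)<f(x_0)$, and (11) holds for $i=1$.

Since $h_1=-\epsilon v_0-(A_0-I)e_1+O(\delta^3)$,

$$h_1=O(\delta^2),\qquad Ph_1=-\tfrac12(1+\rho_0)(1-\theta)\delta^2Pt+o(\delta^2).\tag{14}$$

The vector $d_1$ is a multiple of $d_0$ up to $O(\delta^2)$, and $h_1^Td_0=0$. So (6) gives $p_1=c_1+O(\delta^4)$. Moreover $v_1=h_1+z_1=O(\delta^2)$, so $w_1=O(\delta^4)$.

By Lemma 3 every index is regular. Items 1 and 2 follow from Lemma 1 and (11). The $\tau_i$ decrease geometrically, so $x_i\to\bar x$ and $v_i\to\nabla f(\bar x)$.

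*A fixed number of steps.* Put $\ell_0=1$ and $\ell_{i+1}=\rho_i\ell_i$, and define

$$m_0=1,\qquad m_{i+1}=(1-\theta)m_i-\theta\ell_i\ell_{i+1}.$$

We claim that for each fixed $i\ge1$, with error terms that may depend on $i$,

$$B_i=B_1+O(\delta),\qquad v_i=O(\delta^2),\qquad Pv_i=-\tfrac12(m_i+\ell_i\ell_{i+1})\delta^2Pt+o(\delta^2).\tag{15}$$

For fixed $i$, (12) reads $z_i=\frac12(\ell_{i-1}\ell_i-\ell_i\ell_{i+1})\delta^2t+o(\delta^2)$. Together with (14), this gives (15) for $i=1$.

Suppose (15) holds at $i$. By Lemma 3, $p_i+w_i$ is at least a positive multiple of $\delta^3$, so (4) gives $B_{i+1}=B_i+O(\delta)$. Therefore

$$v_{i+1}=(I-A_iB_{i+1})v_i+z_{i+1}=(1-\theta)Pv_i+z_{i+1}+o(\delta^2),$$

which gives (15) at $i+1$.

We have $\ell_0\ell_1\le1$, and $\ell_j\ell_{j+1}\le(1-a)^{2j-1}$ for $j\ge1$. Since $2\theta\le a\le\frac12$,

$$\begin{aligned}\frac{m_i}{(1-\theta)^{i-1}}&=1-\theta-\theta\sum_{j=0}^{i-1}\frac{\ell_j\ell_{j+1}}{(1-\theta)^j}\ \ge\ 1-2\theta-\frac{\theta(1-a)}{1-\theta-(1-a)^2}\\ &\ge1-a-\frac{1-a}{3-2a}\ \ge\ \frac16 .\end{aligned}\tag{16}$$

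*All later steps.* We return to estimates that are uniform in $i$. The secant equation and (10) give $B_{i+1}u=u+o(1)$. Also $0\preceq PB_{i+1}P\preceq PB_1P=\theta P+O(\delta)$. Hence

$$\|B_{i+1}-uu^T\|\le\theta+o(1).$$

By (10), $|u^Tv_i|\le p_i/\tau_i+o(1)\|v_i\|$, and $p_i=O(\tau_i^3)$ by regularity. Insert these bounds in $v_{i+1}=v_i-A_iB_{i+1}v_i+z_{i+1}$. For a constant $K$ and all $i\ge1$,

$$\|v_{i+1}\|\ge(1-\theta-o(1))\|v_i\|-K\tau_i^2.\tag{17}$$

Because $(1-\theta)^2>1-a$, we can choose $\sqrt{1-a}<\omega<\omega'<1-\theta$. For small $\delta$ the coefficient in (17) exceeds $\omega'$, and $\tau_i\le\delta\omega^{2(i-1)}$ for $i\geq1$. Put $\nu=\min_{u\in U'}\|Pt\|/24$. Fix $k\geq1$, independently of $\delta$, so that

$$K\omega^{4(i-1)}\le(\omega'-\omega)\nu\omega^i\qquad\text{for all }i\ge k.$$

By (15) and (16), $\|v_k\|\ge\nu\omega^k\delta^2$ for small $\delta$. Induction with (17) now gives

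$$\|v_i\|\ge\nu\omega^i\delta^2\qquad\text{for all } i\ge k.$$

On the other hand, $v_j-v_{j-1}=z_j-A_{j-1}e_j=O(\tau_j^{3/2})$ for $j\ge2$. Summing gives $\|\nabla f(\bar x)-v_i\|\le K'\delta^{3/2}\omega^{3i}$ for a constant $K'>0$. Consequently

$$\|\nabla f(\bar x)\|\ge\omega^i\delta^{3/2}\big(\nu\delta^{1/2}-K'\omega^{2i}\big),\qquad i\ge k.$$

Take the first $i$ with $K'\omega^{2i}\le\frac12\nu\delta^{1/2}$. For small $\delta$ it exceeds $k$, and $\omega^i$ is of exact order $\delta^{1/4}$. This proves item 3. The last assertion follows by exhausting $U$ with compact sets. ■

**REMARK 5** *Assumption **H3** holds if all stepsizes equal a constant $\lambda<1-4^{-1/3}$ and $\theta\le\lambda/2$, because then $\Gamma_i\le(1-\lambda)^{-3}$.*

*It also holds for arbitrary $\lambda_i\in[0.1,0.25]$, $i\ge1$, if $\theta\le0.05$ and $\theta\lambda_0\le0.25$. In that case $\Gamma_i\le\rho_i^{-2}(4/3-\rho_i)/(1-0.9\rho_i)$. The quotient $(4/3-\rho_i)/(1-0.9\rho_i)$ is increasing in $\rho_i$, and treating $\rho_i\le0.8$ and $\rho_i\ge0.8$ separately gives $\Gamma_i<3.6$.*

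### 2.1 Line Search (LS) with upper bounds

We now let (1) choose the stepsizes. We use the line search of [6, Section 2.1], the forcing function of [6, Remark 3] and the contraction factor of [6, Table 2]. Thus $\lambda_i$ is the largest $\lambda\in\{1,\frac15,\frac1{25},\dots\}$ with

$$f(x_i+\lambda d_i)\le\varphi_i-0.01\lambda^2\|d_i\|^2,\qquad\text{where}\quad f(x_i)\le\varphi_i\le\max_{0\le j\le\min(i,q-1)}f(x_{i-j}).\tag{18}$$

The case $q=1$ is monotone. The range for $\varphi_i$ includes the rule of [6, Remark 11], which resets the bound after every $q$ successes, when that rule starts at $\varphi_0=f(x_0)$. The experiments in [6] have $q\le20$.

**THEOREM 6** *Assume **H1** with $\nabla^2f(x^*)=\theta I$, and let $B_0=I$. The conclusions of Theorem 4 hold for the line search (18) in each of the following cases.*

1. *$q=1$ and $1/450<\theta<1/50$.*
2. *$q$ is arbitrary, $\varphi_i$ equals the maximum in (18), and $\theta<8\cdot10^{-4}\,(0.96)^{2q-2}$.*
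3. *$q\le20$, $\varphi_i$ is any value allowed by (18), and $\theta\le10^{-6}$.*

**Proof:** We have $f(x_0)-f(x_0+d_0)=(1-\theta/2+o(1))\|d_0\|^2$. So $\lambda_0=1$ and **H2** holds. We verify **H3** by induction on $i$.

Replacing $f$ by $f/\theta$ and $B_i$ by $\theta B_i$ leaves $x_i$ and $d_i$ unchanged and gives the normalization used above. If the stepsizes before step $i$ obey (3), Lemmas 2 and 3 give

$$f(x_i)-f(x_i+\lambda d_i)=(1+o(1))\,\theta(\lambda-\lambda^2/2)\tau_i^2,\qquad i\ge1.\tag{19}$$

Put $\alpha_j=1-\rho_j$, so that $\alpha_0=\theta$ and $\alpha_j=\lambda_j$ for $j\ge1$. For $0\le j<i$,

$$\Delta_j:=f(x_j)-f(x_{j+1})=(1+o(1))\,\theta(\alpha_j-\alpha_j^2/2)\tau_j^2 .$$

Set $\Delta_j=0$ for $j<0$. If all earlier $\alpha_j$ are at most $b$, then (10) gives

$$0\le\varphi_i-f(x_i)\le\sum_{j=1}^{q-1}\Delta_{i-j}\le\tfrac\theta2\big((1-b)^{2-2q}-1+o(1)\big)\tau_i^2.\tag{20}$$

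*Case 1.* By (19), $\lambda=1$ is rejected because $\theta/2<0.01$, and $\lambda=\frac15$ is accepted because $0.18\,\theta>0.0004$. Thus $\lambda_i=\frac15$ for $i\ge1$, and (3) holds with $a=\frac15$ and $\Gamma=0.8^{-3}$.

In the other two cases we prove, for $i\ge1$, that

$$2\theta\le\alpha_i\le\tfrac1{25},\qquad \alpha_i\ge\tfrac15\alpha_{i-l}\quad(l=1,2,\ l\le i).\tag{21}$$

These inequalities imply (3). Indeed, $\alpha_{j-1}\le5\min(\alpha_j,\alpha_{j+1})\le2\alpha_j+3\alpha_{j+1}$, and so

$$\Gamma_j\le0.96^{-4}\,\frac{\alpha_{j-1}+\alpha_j}{\alpha_j+\alpha_{j+1}}\le3\cdot0.96^{-4}<3.6 .$$

*Case 2.* For $\frac15\le\lambda\le1$, (19) and (20) give

$$\varphi_i-f(x_i+\lambda d_i)\le\tfrac\theta2\big(0.96^{2-2q}+o(1)\big)\tau_i^2<0.01\lambda^2\tau_i^2,$$

so $\lambda_i\le\frac1{25}$. By (19) every $\lambda\le50\theta$ passes the test, so $\lambda_i\ge10\theta$. This also settles the last inequality of (21) when $i-l=0$.

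Now let $k=i-l\ge1$ and $\lambda=\lambda_k/5$. Since $5\cdot0.96^{-4}/0.98<7$, the induction hypothesis gives $\Delta_j\le7\Delta_{j+l}$ for $j<k$. For the same reason, $\Delta_k\le7(f(x_i)-f(x_i+\lambda d_i))$. The middle inequality in (20) is an equality in the present case. Adding, we get

$$\varphi_i-f(x_i+\lambda d_i)\ge\tfrac17\big(\varphi_k-f(x_{k+1})\big)\ge\tfrac{0.01}7\lambda_k^2\tau_k^2\ge0.01\lambda^2\tau_i^2.$$

Hence $\lambda_i\ge\lambda_k/5$.

*Case 3.* Let $\alpha$ be the largest power of $\frac15$ with $0.0101\,\alpha\le\theta$. Then $\alpha<10^{-4}$ and $\theta<0.0505\,\alpha$. By (19), $\lambda=\alpha$ passes the test.

Suppose that all earlier $\alpha_j$ are at most $5\alpha$. Since $(1-5\alpha)^{-38}\le(1-190\alpha)^{-1}$, the bound (20) is at most $97\alpha\theta\tau_i^2$. For $25\alpha\le\lambda\le1$,

$$\varphi_i-f(x_i+\lambda d_i)\le(1+o(1))\,\theta(\lambda+97\alpha)\tau_i^2\le0.247\,\alpha\lambda\tau_i^2<0.01\lambda^2\tau_i^2 .$$

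Thus $\lambda_i\in\{\alpha,5\alpha\}$, and (21) follows. ■

### 2.2 Wolfe steps, unit steps

Given $0<\sigma<\sigma'<1$, the strong Wolfe conditions are

$$f(x_{i+1})\le f(x_i)+\sigma g_i^Ts_i,\qquad |g_{i+1}^Ts_i|\le\sigma'|g_i^Ts_i|.\tag{22}$$

Tightening them does not restore convergence.

**THEOREM 7** *Let $f\in C^3$, and let $\hat x$ satisfy $\hat g:=\nabla f(\hat x)\ne0$ and $\nabla^2f(\hat x)\succ0$. Suppose that $\nabla^3f(\hat x)[u,u,u]\ne0$ for some $u$ with $\hat g^Tu=0$. For every $\lambda\in(0,1)$ there are $x_0$ and $B_0$ for which the run with constant stepsize $\lambda$ has the following properties.*

1. *For all $i\ge0$, $0\prec B_{i+1}\preceq B_i$. Moreover, $\inf_i|r_i^Ty_i|/(\|r_i\|\|y_i\|)>0$.*
2. *The iterates converge to a non stationary point, which can be made arbitrarily close to $\hat x$.*
3. *If $\sigma,\sigma'$ are given with $1-\sigma'<\lambda<2(1-\sigma)$, the data can be chosen so that (22) holds for all $i$.*

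*Under **H1** such points $\hat x$ exist arbitrarily close to $x^*$. Every pair $0<\sigma<\sigma'<1$ admits a $\lambda$ as in item 3.*

**Proof:** We begin with the last two assertions. Take $u$ with $\nabla^3f(x^*)[u,u,u]\ne0$. The inverse function theorem gives $\hat x$ near $x^*$ whose gradient is a small nonzero vector orthogonal to $u$. For the stepsize, take any $\lambda\in(1-\sigma',1-\sigma)$.

Now normalize so that $\nabla^2f(\hat x)=I$, $\|u\|=1$ and $\kappa>0$. Put

$$\rho=1-\lambda,\qquad \chi=\tfrac12(1/\rho-\rho)\kappa,\qquad Q=I-\hat g\hat g^T/\|\hat g\|^2,\qquad F(\xi)=\rho^{-3}\xi(1-\xi).$$

Let $J\subset(0,1)$ be a compact interval, to be chosen in terms of $\rho$ alone. For $\xi_0\in J$ take

$$x_0=\hat x-\delta u,\qquad B_0=Q+\tfrac12(1+1/\rho)\kappa\delta\,uu^T+\chi\xi_0\delta^3\,\hat g\hat g^T/\|\hat g\|^4\succ0.$$

We have $g_0=\hat g-\delta u+\frac12\delta^2t+o(\delta^2)$. It follows that

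$$d_0=\delta u+\tfrac12\delta^2\big((1+1/\rho)\kappa u-Qt\big)+o(\delta^2),\qquad \hat g^Td_0=-\chi\xi_0\delta^3+o(\delta^3).$$

With $A_0=I-\frac12(1+\rho)\delta T[u]+o(\delta)$, we get $v_0=\hat g+O(\delta^2)$ and $u^Tv_0=\chi\delta^2+o(\delta^2)$. Therefore

$$p_0=(1-\xi_0+o(1))\chi\delta^3,\qquad w_0=(\xi_0+o(1))\chi\delta^3,\qquad B_0v_0=O(\delta^2).$$

In particular, (8) holds with $\rho_0=\rho$.

Put $\xi_i=\eta_i/c_i$ for $i\ge1$. Fix $K\ge\|t\|/\rho$ such that $\|B_0v_0\|\le K\delta^2$ for all $\xi_0\in J$ and small $\delta$. We claim that if $\xi_0,\dots,\xi_i\in J$, then

$$\|B_iv_i\|\le K\tau_i^2,\qquad p_i=(1-\xi_i+o(1))\chi\tau_i^3,\qquad w_i=(\xi_i+o(1))\chi\tau_i^3.\tag{23}$$

This holds for $i=0$. For the induction step we use only the following consequences of (23) at the indices $j<i$:

- $p_j>0$, and $j$ is regular if $j\ge1$;
- $p_j+w_j\ge\frac12\chi\tau_j^3$;
- $\|B_jv_j\|\le K\tau_j^2$.

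The error terms therefore do not accumulate.

Lemma 2 gives $c_i=(\chi+o(1))\tau_i^3$ and $v_{i-1}=\hat g+O(\delta)$. By (4),

$$\|B_i-B_0\|\le\sum_{j<i}2K^2\tau_j/\chi=O(\delta),\qquad \|e_i\|\le K\tau_{i-1}^2=O(\tau_i^2).$$

Thus $B_i=Q+O(\delta)$ and $\hat g^Te_i=\eta_i+O(\delta\|e_i\|)=o(\tau_i^2)$. Hence

$$B_iv_i=(I-B_iA_{i-1})e_i+B_iz_i=(I-Q)e_i+B_iz_i+o(\tau_i^2)=B_iz_i+o(\tau_i^2).$$

By (12) its norm is at most $K\tau_i^2$. Finally, (6) and (7) give $p_i=c_i-\eta_i+O(\tau_i^4)$ and $p_i+w_i=c_i+O(\tau_i^4)$. This proves (23).

It follows from (4), (10), (12) and (23) that, uniformly in $i$,

$$\xi_{i+1}=F(\xi_i)+o(1)\qquad\text{whenever }\xi_0,\dots,\xi_i\in J.\tag{24}$$

It remains to keep every $\xi_i$ in $J$.

If $\rho^{-3}<4$, take $J=[\xi^-,\xi^+]$ with $\rho^{-3}/4<\xi^+<1$ and $0<\xi^-<\min(F(\xi^+),1-\rho^3)$. Then $F$ maps $J$ into its interior, and for small $\delta$ every $\xi_0\in J$ works.

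If $\rho^{-3}\ge4$, the fixed point $1-\rho^3$ of $F$ has derivative $2-\rho^{-3}\le-2$. Take a small interval $J$ centered there. Its endpoints are mapped outside $J$, on opposite sides. Fix a small $\delta$ and use the standard nested interval argument, as in [8], starting from $J_0=J$. Suppose that $J_i$ is a compact interval of values of $\xi_0$ on which $\xi_0,\dots,\xi_i\in J$, and that $\xi_i$ maps $J_i$ onto $J$. Then $\xi_{i+1}$ is continuous on $J_i$, and by (24) it takes values on both sides of $J$. It therefore maps some compact subinterval $J_{i+1}$ onto $J$. Take $\xi_0\in\bigcap_iJ_i$.

In both cases (23) holds for all $i$. Item 1 follows from Lemma 1 and

$$\frac{|r_i^Ty_i|}{\|r_i\|\|y_i\|}=\frac{p_i+w_i}{\|B_iv_i\|\,\|A_id_i\|}\ge\frac{\chi}{4K}.$$

Undoing the normalization changes this bound by a constant factor. By (10) the iterates converge to a point $\hat x+O(\delta)$, which gives item 2. Since $g_i^Td_i=p_i-d_i^TA_id_i$, formulas (11) hold for all $i\ge0$. They give item 3 for small $\delta$. ■

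The runs in Theorems 4, 6 and 7 have bounded positive definite matrices and satisfy $y_i^TB_iy_i\le(1+o(1))s_i^Ty_i$. Under these conditions the range $(0,1)$ in Theorem 7 cannot be extended to $\lambda=1$. The proof tracks a determinant, in the tradition of [12].

**THEOREM 8** *Consider an infinite run with $\lambda_i=1$. Suppose that, for some $M,\epsilon>0$ and all $i$, $0\prec B_i\preceq MI$ and $y_i^TB_iy_i\le(2-\epsilon)s_i^Ty_i$ with $s_i^Ty_i>0$. Then $g_i\to0$.*

**Proof:** Put $\psi_i=g_i^TB_ig_i>0$ and $\beta_i=s_i^Ty_i$. For unit steps $v_i=g_{i+1}$, so

$$p_i=\beta_i-\psi_i,\qquad w_i=\psi_i-2\beta_i+y_i^TB_iy_i\le\psi_i-\epsilon\beta_i .$$

By (4), both $\psi_{i+1}/w_i$ and $\det B_{i+1}/\det B_i$ equal $p_i/(p_i+w_i)$. Hence

$$\|g_i\|^2\le M^{n-1}\frac{\psi_i}{\det B_i}\le M^{n-1}\frac{\psi_0}{\det B_0}\prod_{j<i}\Big(1-\epsilon\frac{\beta_j}{\psi_j}\Big).$$

So $g_i$ and $\psi_i$ are bounded, and $g_i\to0$ unless $\sum_j\beta_j/\psi_j<\infty$.

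In that remaining case, $\beta_i\le\psi_i/4$ for large $i$. The Cauchy–Schwarz inequality gives $p_i^2=(g_{i+1}^TB_{i+1}y_i)^2\le\psi_{i+1}\beta_i$. Then $\psi_{i+1}\ge\frac94\psi_i$ for large $i$, which contradicts boundedness. ■

## 3. An example and implementation remarks

We close with an explicit function and with the scope of the results, all of which are statements in exact arithmetic.

**REMARK 9** *The polynomial*

$$f_0(x)=\tfrac12\|x\|^2+\tfrac16(x^1)^3+\tfrac1{24}(x^1)^4,\qquad n\ge2,$$

*has $\nabla^2f_0\succeq\frac12I$ everywhere and satisfies **H1** at the origin, with $U=\{u:\|u\|=1,\ 0<u^1<1\}$. Take $B_0=I$, $u\in U$, and $x_0=-\delta u$ with $\delta$ small enough. SR1 with constant stepsize $\frac15$ converges to a non stationary point of $f_0/10$. The monotone line search (18) does the same on $f_0/100$. Every version of (18) with $q\le20$ does so on $10^{-6}f_0$.*

**REMARK 10** *Theorem 6 is consistent with [6], because in our runs $d_i\to0$ and $g_i^Td_i/(\|g_i\|\|d_i\|)\to0$, while $g_i$ has a nonzero limit. In the monotone example of Remark 9 the other requirements of [6, Remark 3] hold, including a bounded ratio between each new trial step and the preceding accepted step. Assumptions **A3–A4** there cannot be replaced by strong convexity together with bounded positive definite SR1 matrices.*

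**REMARK 11** *Implementations often skip an update whose denominator is relatively small. The test $|r_i^Ty_i|\ge\epsilon\|r_i\|\|y_i\|$ with a small enough $\epsilon$ never intervenes in the runs of Theorem 7. The corresponding test for the update of $B_i^{-1}$ examines $p_i/(\|v_i\|\|d_i\|)$, which tends to zero in all our runs. That test would intervene, and our results do not apply to it.*

**REMARK 12** *The multiline code in [6, Table 2] uses a cubic forcing function, a loose initial bound and additional search directions. We do not claim that it fails. Theorem 4 needs an initial matrix close to a multiple of the inverse Hessian. The size of the set of failing starting points for a general $B_0$ remains open, as does the question whether an open set of initial data can fail for a constant stepsize above $1-4^{-1/3}$.*
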